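# Segmentation of Noisy Images Using Weighted Total Variation, and Why No Fixed Convex Penalty Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation minimization is used for segmentation because its solutions are flat on regions. We ask whether these regions can be the objects of the image when the noise does not decrease with the resolution. We work on a grid of side $n$ in dimension $d\ge2$. The image has a bounded number of large objects, which satisfy an isoperimetric condition and meet at sharp jumps. The noise is Gaussian, with standard deviation below a constant independent of $n$.

With the exponential weights of Coleman, Li and Mariano, the two-dimensional solution has exactly one region per object. The failure probability is $O(1/n)$ plus a term exponentially small in the signal to noise ratio. With a modified form of the weights it is $O(1/n)$ in every dimension $d\ge 2$. In contrast, at every fixed positive noise level, no convex penalty chosen before the data are seen can segment all two-object images with a Lipschitz boundary. More generally, on some such image an $L$-Lipschitz denoiser that errs at $O(n^{d-1})$ pixels must produce at least of order $n^{d-1}/L$ gray levels. This order is attained by a randomized denoiser.

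## 1 Introduction

A segmentation of an image should have one region for each object, and its boundaries should lie close to the true ones. Under noise the first demand is the harder one. A single stray pixel adds a region, and a single gap in a boundary removes one.

Total variation minimization [15] is a convex problem whose solutions tend to be piecewise constant. Coleman, Li and Mariano [7] proposed it for segmentation under the name Image Simplification. They proved that it restores the edges of alternating signals and alternating nested squares when the noise is small enough, with a bound that depends on the image. They also reported, from experiments, that weights computed from the noisy image give sharper edges when the signal to noise ratio is high. Their work raises a basic question. Can the solution of one convex problem be the segmentation, for objects of general shape and for noise of fixed size?

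One line of later work concerns vanishing noise. In the continuous isotropic setting, total variation denoising creates no new jumps [3], and for small noise the variation of the solution concentrates near a set determined by the clean image [5]. De Castro, Duval and Petit [8] recover the correct number of shapes from smoothed measurements, for small noise and under a nondegeneracy condition. They conjecture that denoising is a less favorable case.

A second line concerns noise of fixed variance. Error bounds for total variation denoising on grids are given in [6, 12, 20], and for a nonconvex edge counting penalty in [10]. A small error does not imply that the number of regions is correct. Exact recovery by the unweighted method needs restrictive conditions [17, 18].

A third line uses weights. Data dependent weights repair variable selection by the lasso [21]. In one dimension, weights that vanish at the true jumps allow exact reconstruction [11], but the jumps must then be known.

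We show that the answer to the question depends on whether the penalty is allowed to depend on the data. Weights computed from single pixel differences give the correct regions, for regular objects and for noise below a constant. No convex penalty fixed in advance does so, whether it is isotropic, nonlocal, of higher order or learned. We know of no earlier result of either kind.

Several ingredients are borrowed. The positive results use a Peierls argument, the description of level sets as minimum cuts [4], and a variant of the isolation lemma [2, 13]. The negative results use the relation between the number of regions and the rank of a Jacobian, familiar from degrees of freedom calculations [19]. They are close in spirit to the lower bounds on Lipschitz constants in [14, 16], which concern the distribution of the output rather than its regions.

Section 2 states the recovery theorems. Section 3 states the obstruction for fixed penalties. Section 4 shows that the two sides match. All proofs are in the appendix.

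## 2 Weighted Total Variation for Image Simplification

Let $V=\{1,\dots,n\}^d$ with $d\ge2$, and let $E$ be the set of nearest neighbor edges in $V$. Distances between pixels are measured in the maximum norm. A *region* of an image $x\in R^V$ is a maximal connected set on which $x$ is constant. We observe
$$y=f+\sigma\xi,$$
where the $\xi_i$ are independent standard Gaussian variables. We study the penalized form of weighted Image Simplification,
$$\hat x=\arg\min_x\ \tfrac12\|x-y\|_2^2+\lambda\sum_{ij\in E}w_{ij}|x_i-x_j|. \tag{1}$$
The weights proposed in [7] are
$$w_{ij}=e^{-\alpha|y_i-y_j|}. \tag{2}$$

An informal example shows why weights matter. Take a pixel on a slanted edge in the plane, with two neighbors at level 0 and two at level 1. Without weights, the penalty is the same for every value of this pixel in $[0,1]$. If its observed value is in that interval, it stays gray however large $\lambda$ is. With weights, the penalty has slope $\lambda(w_1+w_2-w_3-w_4)$. The pixel stays gray only if this slope is of order one, which has probability of order $1/\lambda$. There are about $n$ such pixels, and $\lambda$ can be of order $n$ before the objects lose their contrast.

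To state the theorems we must describe the objects. For a set $T$ of pixels, let $\partial T$ be the set of edges of $Z^d$ with exactly one endpoint in $T$. This includes edges that leave $V$. For $T\subset A$, let $\partial_AT$ be the set of edges joining $T$ to $A\setminus T$.

Let $\kappa\ge2$. An image $f$ with $0\le f\le\kappa$ is *$\kappa$-regular* if $V$ is partitioned into *objects* $A_1,\dots,A_K$ with the following properties.

- **(R1)** $|A_k|\ge n^d/\kappa$, and $|\partial T|\le\kappa|\partial_{A_k}T|$ whenever $T\subset A_k$ and $|T|\le|A_k|/2$.
- **(R2)** $|f_i-f_j|\le\kappa/n$ on edges inside an object, and $|f_i-f_j|\ge1$ on the set $\Gamma$ of edges between objects.
- **(R3)** Let $\mu_k$ be the average of $f$ on $A_k$. For $k\ne l$, either $|\mu_k-\mu_l|\ge1$ or $\operatorname{dist}(A_k,A_l)\ge n/\kappa$.

Condition (R1) is the lattice form of the trace inequality for a Lipschitz domain. It excludes cusps and thin necks. Objects may be nonconvex, may have holes, and may meet at junctions. Their levels may come in any order, so staircases are allowed.

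**Theorem 1 (Exponential Weights)** *Let $\Lambda\ge8\kappa^2$, $\alpha\ge\log(200d\kappa^3\Lambda)$ and $\lambda=\Lambda n$. There are positive constants $\sigma_0,c,C$, depending only on $d,\kappa,\Lambda,\alpha$, with the following property. Let $f$ be $\kappa$-regular, let $0<\sigma\le\sigma_0$, and let $\hat x$ solve (1) with the weights (2). On an event $\mathcal E$ of probability at least $1-C/n$, the image $\hat x$ has $K$ distinct regions $\hat A_1,\dots,\hat A_K$ such that:*

*(i) the value of $\hat x$ on $\hat A_k$ is within $1/4$ of $\mu_k$;*

*(ii) every pixel of $\bigcup_k(A_k\setminus\hat A_k)$ is within distance $\log n$ of $\Gamma$, and*
$$\mathbb E\Big[1_{\mathcal E}\sum_k|A_k\setminus\hat A_k|\Big]\le Ce^{-c/\sigma^2}n^{d-1};$$

*(iii) the pixels outside these regions satisfy*
$$\mathbb E\Big[1_{\mathcal E}\,\big|V\setminus\textstyle\bigcup_k\hat A_k\big|\Big]\le Ce^{-c/\sigma^2}n^{d-2}.$$

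*In particular, for $d=2$, $\hat x$ has exactly $K$ regions with probability at least $1-Ce^{-c/\sigma^2}-C/n$.*

The method is not told the number of objects, their levels or the noise level. The order $n^{d-1}$ in (ii) cannot be improved by any method. The pixels along a flat boundary can be assigned to either side independently, and each is then guessed wrongly with a fixed probability.

The stray regions counted in (iii) come from near ties between sums of weights. They can be removed by rounding the weights and multiplying them by fixed generic numbers $a_{ij}\in[\frac12,1]$:
$$w_{ij}=\begin{cases}a_{ij}&\text{if }|y_i-y_j|\le1/2\\ a_{ij}e^{-\alpha}&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 2 (Rounded Weights)** *Let $\Lambda,\alpha,\lambda$ be as in Theorem 1. There are positive constants $\sigma_0,c,C$, depending only on $d,\kappa,\Lambda,\alpha$, and multipliers $a_{ij}$, depending only on $n,d,\alpha$, with the following property. Let $f$ be $\kappa$-regular, let $0<\sigma\le\sigma_0$, and let $\hat x$ solve (1) with the weights (3). On an event $\mathcal E$ of probability at least $1-C/n$, the image $\hat x$ has exactly $K$ regions, and they satisfy (i) and (ii).*

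The proof shows that random multipliers, repeated with period about $\log n$, work with probability tending to one. The comparisons in (3) do not segment the image by themselves. At fixed $\sigma$ they miss a positive fraction of $\Gamma$ and mark a positive fraction of the other edges. The minimization closes the gaps and removes the false edges.

## 3 Segmentation with a fixed penalty

A *denoiser* is a map $D:R^V\to R^V$. It is $L$-Lipschitz if $\|D(y)-D(y')\|_2\le L\|y-y'\|_2$. For every proper, closed, convex penalty $P$, the map
$$D_\lambda(y)=\arg\min_x\ \tfrac12\|x-y\|_2^2+\lambda P(x) \tag{4}$$
is 1-Lipschitz. This covers total variation with any fixed weights and any set of difference directions.

Let $\mathcal H_n$ be the class of binary images $1_A$ with
$$A=\{(u,z)\in V: z\le H(u)\}.$$
Here $u\in\{1,\dots,n\}^{d-1}$, and $H$ takes integer values in $[n/4,3n/4]$ and changes by at most one between neighbors. These images are $\kappa$-regular with $\kappa$ depending only on $d$ (Lemma 5). For an output $x$, set
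$$\operatorname{err}(x)=\#\{i:|x_i-f_i|>1/4\}.$$
Let $\operatorname{val}(x)$ be the number of distinct values of $x$. It is at most the number of regions.

**Theorem 3 (Lipschitz Denoisers)** *There is $c>0$, depending only on $d$, with the following property. Let $\sigma>0$, let $h$ be an integer with $7\le h\le n/4$, and put*
$$\beta=e^{-1/(8\sigma^2)},\qquad M=\beta(n/h)^{d-1}.$$
*There is a distribution for $f$ on $\mathcal H_n$ such that the following hold for every $L\ge1$ and every $L$-Lipschitz denoiser $D$. Let $\mathcal A$ be the event $\operatorname{err}(D(y))\le c\beta hn^{d-1}$.*

*(i) For every open interval $I\subset[\frac14,\frac34]$,*
$$\mathbb P\big(\mathcal A,\ D(y)\text{ takes no value in }I\big)\le3\exp(-cM|I|^2/L^2).$$

*(ii) For every integer $N\ge1$,*
$$\mathbb P\big(\mathcal A,\ \operatorname{val}(D(y))\le N\big)\le3\cdot2^N\exp\big(-cM/(Lh^{d/2})\big).$$

Part (i) says that an accurate and stable denoiser blurs edges: its histogram has no wide gap between the two true levels. It applies even to methods whose output is never exactly flat. The distribution of $f$ does not depend on $D$, so the theorem also holds for randomized denoisers.

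**Corollary 1** *Fix $d\ge2$ and $\sigma>0$.*

*(a) Given $N$, $L$ and $\epsilon>0$, there is $\epsilon'>0$ such that, for large $n$, every $L$-Lipschitz denoiser has an image in $\mathcal H_n$ with*
$$\mathbb P\big(\operatorname{val}\le N,\ \operatorname{err}\le\epsilon'n^d\big)\le\epsilon.$$

*(b) Given $B$, there is $c'>0$ such that, for large $n$ and all $L\ge1$, every $L$-Lipschitz denoiser has an image in $\mathcal H_n$ with*
$$\mathbb P\big(\operatorname{val}\le c'n^{d-1}/L,\ \operatorname{err}\le Bn^{d-1}\big)\le3\exp(-c'n^{d-1}/L).$$

*(c) Fix $N$ and $\epsilon>0$. For each $n$ take any proper, closed, convex penalty that is minimal at $0$. There are images $f_n\in\mathcal H_n$ such that, with probability tending to one, no $\lambda\in[e^{-n},e^n]$ gives a solution of (4) with $\operatorname{val}\le N$ and $\operatorname{err}\le n^{d-\epsilon}$.*

By (a), a fixed convex penalty cannot keep the number of regions bounded on $\mathcal H_n$ while the fraction of wrong pixels tends to zero. Part (c) allows $\lambda$ to be chosen from the data, as happens in the constrained formulation of [7].

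## 4 The price of a sharp edge

Corollary 1(b) trades stability against the number of gray levels. The next result shows that the trade is of the right order.

**Theorem 4 (Matching Bounds)**

*(i) With the weights (2), the map $y\mapsto\hat x$ is $(1+4d\alpha\lambda)$-Lipschitz.*

*(ii) For every $\sigma>0$ and integer $r\ge1$ there is a randomized $2r$-Lipschitz denoiser such that, for all $f\in\mathcal H_n$,*
$$\mathbb E\operatorname{err}\le Cn^{d-1},\qquad\mathbb E\operatorname{val}\le2+Cn^{d-1}/r,$$
*where $C$ depends only on $\sigma$.*

The method of Theorem 1 therefore has Lipschitz constant $O(n)$. For $d=2$, consider any denoiser that returns two regions with $O(n)$ errors, with probability at least $1/2$, throughout $\mathcal H_n$. By Corollary 1(b) its Lipschitz constant is at least of order $n$. Up to a constant factor, the exponential weights are as stable as a segmentation method can be.

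For $d\ge3$, apply Corollary 1(b) to the exponential weights themselves, with the parameters of Theorem 1 and fixed $\sigma\le\sigma_0$. By Theorem 1(ii) and Markov's inequality, some image in $\mathcal H_n$ yields at least of order $n^{d-2}$ regions with probability above $1/2$. The power of $n$ in Theorem 1(iii) is thus correct. The weights (3) escape this bound because they are discontinuous in $y$.

## 5 Concluding Remarks

For regular objects and noise below a constant, one weighted total variation problem returns the correct regions. The weights do two things. They make true boundaries cheap, which keeps objects of general shape flat. They also break ties between competing boundaries, which removes gray pixels. No fixed convex penalty achieves the same result on all of $\mathcal H_n$.

The results have limits. We have not optimized $\sigma_0$, and the value given by the proof is small. Small objects and blurred edges are not covered. The positive results concern the penalized form (1), not a prescribed bound on the residual. The negative results concern the raw output in the worst case over $\mathcal H_n$. They do not exclude success on special shapes such as squares, or after a discontinuous second step such as thresholding.

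## 6 Appendix: proofs

We begin with the optimality conditions for (1). There are numbers $q_{ij}=-q_{ji}$, $ij\in E$, such that
$$y_i-\hat x_i=\lambda\sum_jq_{ij},\qquad|q_{ij}|\le w_{ij},\qquad q_{ij}=w_{ij}\ \text{ if }\hat x_i>\hat x_j. \tag{5}$$
Summing over $T\subset V$ gives the flux identity
$$q(T):=\sum_{i\in T,\ j\in V\setminus T}q_{ij}=\frac1\lambda\sum_{i\in T}(y_i-\hat x_i). \tag{6}$$
Multiplying (5) by $|\hat x_i|^{p-2}\hat x_i$ and summing gives a nonnegative right hand side. Hölder's inequality then yields $\|\hat x\|_p\le\|y\|_p$ for $2\le p<\infty$, and hence for $p=\infty$.

We use three standard facts about finite sets $T\subset Z^d$, $d\ge2$.

- $|T|^{1-1/d}\le|\partial T|/(2d)$. In particular $|T|\le|\partial T|^2$.
- A connected set has diameter at most $|\partial T|$.
- Call $T$ *solid* if it and its complement are connected. At most $C_1^m$ solid sets with $|\partial T|=m$ contain a given point, where $C_1\ge1$ depends only on $d$ [1].

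A finite connected set becomes solid when its *holes*, the finite components of its complement, are filled. Each hole is also solid.

Until the end of the proof of Theorem 2, the weights are (2) or (3), and constants depend only on $d,\kappa,\Lambda,\alpha$. We take $\sigma_0$ small and $n$ large. Small $n$ is covered by enlarging $C$ and taking $\mathcal E$ empty.

By (R1), $K\le\kappa$ and each object is connected. Apply (R1) to the first and the last $\lfloor|A_k|/2\rfloor$ pixels of $A_k$ in lexicographic order. Each of these sets has at most one edge of $\partial_{A_k}T$ on each axis-parallel line. Hence $|\partial A_k|\le2\kappa dn^{d-1}+2d$, and
$$|\Gamma|\le3d\kappa^2n^{d-1}. \tag{7}$$

**Lemma 1 (Distinct Values)** *Almost surely, different regions of $\hat x$ have different values.*

**Proof:** By (6), the value on a region $R$ is the average of $y$ on $R$ plus $\lambda|R|^{-1}\sum_{e\in\partial R\cap E}\pm w_e$. Fix two disjoint nonempty sets and their signs. There are finitely many such choices. The difference of the two expressions is a nonzero linear function of $y$ plus a bounded function.

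For the weights (3) the bounded function takes finitely many values, so the difference vanishes only on a null set. For the weights (2) the difference is real analytic on each open convex cone where the $y_i-y_j$ have fixed signs. It is unbounded on that cone, so again its zero set is null. ■

Set $\tau=1/(8\alpha\sigma)$ and $p=e^{-\tau^2/4}$. A pixel is *bad* if $|\xi_i|>\tau$, and an edge of $E$ is bad if it has a bad endpoint. We may assume $\tau\ge4$, so that
$$\mathbb P(|\xi_i|>\tau)\le\mathbb E\big[e^{|\xi_i|}1_{|\xi_i|>\tau}\big]\le p,\qquad\sup_{|z|>\tau}e^{|z|-z^2/2}\le p. \tag{8}$$
All weights are at most 1. By (R2), an edge that is not bad satisfies
$$w_e\ge1/2\ \text{ if }e\notin\Gamma,\qquad w_e\le2e^{-\alpha}\ \text{ if }e\in\Gamma. \tag{9}$$

A *defect* is a nonempty connected subset $T$ of some $A_k$ such that $A_k\setminus T$ is connected and at least $|\partial T|/(4\kappa)$ edges of $\partial T$ are bad. A *cluster* is a family of pairwise disjoint defects with connected union. Its *size* is the sum of $|\partial T|$ over its members. The union $U$ of a cluster of size $m$ has $|\partial U|\le m$. So it has diameter at most $m$ and at most $m^2$ pixels.

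**Lemma 2 (Clusters Are Rare)** *For each pixel $i$ and each $m$ there is a deterministic list of at most $C^m$ sets of pixels, each with at least $m/(16d\kappa)$ elements, with the following property. If a cluster of size $m$ covers $i$, then some listed set consists of bad pixels. This has probability at most $e^{-cm/\sigma^2}$.*

**Proof:** First count the possible defects with $|\partial T|=m$ through a given pixel. The complement of $T$ is the union of $A_k\setminus T$, the other objects and $Z^d\setminus V$. Each of these is connected, so $T$ has at most $\kappa$ holes. The boundaries of the holes and of the filled set partition $\partial T$. Each hole has a pixel within distance $m$ of the given one. The count of solid sets therefore leaves at most $C^m$ possibilities.

Next explore a cluster in breadth first order, starting from the member that contains $i$. Record the boundary sizes of the members, the boundary edges through which new members are first reached, and the shape of each member given its entry pixel. These determine the cluster, and there are at most $2^m\cdot2^m\cdot C^m$ choices.

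An edge lies on the boundary of at most two members, and a pixel meets $2d$ edges. So at least $m/(16d\kappa)$ of the at most $2m$ endpoints of boundary edges are bad. There are at most $4^m$ choices for this set. This gives the list. The probability is at most $C^mp^{m/(16d\kappa)}$, which is at most $e^{-cm/\sigma^2}$ for small $\sigma$. ■

Put $\delta=e^{-\alpha}/(36\log(5C_1))$.

**Lemma 3 (The Main Regions)** *There is an event $\mathcal E$ of probability at least $1-C/n$ on which $\hat x$ has $K$ distinct regions satisfying (i) and (ii) of Theorem 1. On $\mathcal E$, all values of $\hat x$ lie in $[-1,\kappa+1]$. Every other region lies in the union of a cluster of size at most $\delta\log n$, and this union contains an endpoint of an edge of $\Gamma$. Moreover,*
$$|q(T)|<n^{-1/2}\quad\text{for every }T\subset V\text{ of diameter at most }\log n. \tag{10}$$

**Proof:** Let $\mathcal E$ be the event that the conclusion of Lemma 1 and the following four statements hold.

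1. $\|y\|_d\le(\kappa+1)n$, $\|y\|_\infty\le\kappa+\sqrt{\log n}$, and the average of $y$ on each $A_k$ is within $1/16$ of $\mu_k$.
2. At most $n^{d-1}/(32\kappa\Lambda)$ edges of $\Gamma$ are bad.
3. Every cluster has size at most $\delta\log n$.
4. The defects cover less than half of each object.

For small $\sigma$, statements 1 and 2 fail with probability $O(1/n)$, by Gaussian tail bounds, (7) and Chebyshev's inequality. Statement 3 fails with probability at most $n^d\sum_{m>\delta\log n}e^{-cm/\sigma^2}=O(1/n)$.

Given statement 3, statement 4 concerns only defects with $|\partial T|\le\log n$. A pixel lies in such a defect with probability at most $1/4$. These events are independent for pixels more than $2\log n+2$ apart. Chebyshev's inequality bounds the failure probability by $C(\log n)^d/n^d$. Thus $\mathbb P(\mathcal E)\ge1-C/n$. From now on we work on $\mathcal E$.

**Flux bounds.** For any $T\subset V$, (6), Hölder's inequality and the isoperimetric inequality give
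$$|q(T)|\le\frac{2\|y\|_d\,|T|^{1-1/d}}{\lambda}\le\frac\kappa\Lambda|\partial T|\le\frac{|\partial T|}{8\kappa}. \tag{11}$$
If $T$ has diameter at most $\log n$, then $|q(T)|\le2\|y\|_\infty(1+\log n)^d/\lambda$. This proves (10). By statement 1, every weight is at least $n^{-1/2}$. Comparing with (10), we obtain:

$(*)$ If $T$ is nonempty and has diameter at most $\log n$, then $\hat x$ cannot decrease strictly along every edge of $E$ leaving $T$. Nor can it increase strictly along every such edge.

**Monotone sets.** Call a nonempty $T\subset A_k$ *monotone* if $\hat x$ decreases strictly along every edge from $T$ to $A_k\setminus T$, or increases strictly along every such edge. Suppose $T$ is monotone and $|T|\le|A_k|/2$. By (5) and (11),
$$\sum_{e\in\partial_{A_k}T}w_e\le\sum_{e\in\partial T\cap\Gamma}w_e+\frac{|\partial T|}{8\kappa}.$$
By (9) and (R1), the number of bad edges in $\partial T$ is therefore at least
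$$\Big(\frac1{2\kappa}-2e^{-\alpha}-\frac1{8\kappa}\Big)|\partial T|\ge\frac{|\partial T|}{4\kappa}.$$
If in addition $T$ and $A_k\setminus T$ are connected, then $T$ is a defect.

**Pockets.** Let $t_k$ be a median of $\hat x$ on $A_k$ that is attained there. A *pocket* is a component of $A_k\cap\{\hat x>t_k\}$ or of $A_k\cap\{\hat x<t_k\}$. A pocket $T$ is monotone and has at most $|A_k|/2$ pixels.

Each component of $A_k\setminus T$ is monotone and has connected complement in $A_k$. If all these components had at most $|A_k|/2$ pixels, they would be defects covering at least half of $A_k$, contrary to statement 4. So one component, $G(T)$, contains more than half of $A_k$. The set $T^*=A_k\setminus G(T)$ is connected and monotone, and hence is a defect containing $T$. In particular $T$ has diameter at most $\log n$. By $(*)$, $T$ contains an endpoint of an edge of $\Gamma$.

Any two sets $T_1^*,T_2^*$ are nested or disjoint. To check this we may assume that the pockets are distinct and lie in the same object. If $T_2\not\subset G(T_1)$, then $G(T_1)$ misses $T_2$. So $G(T_1)\subset G(T_2)$ and $T_2^*\subset T_1^*$. The same holds with the indices exchanged. Otherwise $T_2\subset G(T_1)$ and $T_1\subset G(T_2)$. Then the connected set $T_1^*$ misses $T_2$ and meets $G(T_2)$. It therefore lies in $G(T_2)$ and is disjoint from $T_2^*$.

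Consequently every connected set of pocket pixels lies in the union of a cluster, formed by the maximal sets $T^*$ that meet it. This union contains an endpoint of an edge of $\Gamma$.

**Conclusion.** Put $\hat A_k=\{\hat x=t_k\}$. By Lemma 1 this is a single region. The set $A_k\setminus\hat A_k$ is the union of the pockets in $A_k$. These lie within distance $\log n$ of $\Gamma$. By Lemma 2, the expected number of pocket pixels on $\mathcal E$ is at most $2|\Gamma|\sum_mm^2e^{-cm/\sigma^2}$. With (7) this proves (ii).

By (7), (9), statement 2 and the choice of $\alpha$, the total weight of $\Gamma$ is at most $n^{d-1}/(16\kappa\Lambda)$. By (6), the averages of $\hat x$ and $y$ on $A_k$ differ by at most $1/16$. The pockets contain $O(n^{d-1}\log^dn)$ pixels and $\|\hat x\|_\infty\le\kappa+\sqrt{\log n}$. So the average of $\hat x$ on $A_k$ is $t_k+o(1)$. This proves (i).

Suppose several objects have the same median. By (i) and (R3), they are at mutual distance at least $n/\kappa$. Their common region contains a path between two of them whose interior avoids all of them. That interior is a connected set of pocket pixels with diameter at least $n/\kappa-2$. This contradicts statement 3, so the $\hat A_k$ are distinct.

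Every other region is a connected set of pocket pixels, so it lies in a cluster as claimed. By $(*)$ it cannot carry the largest or the smallest value of $\hat x$. Hence all values lie between $\min t_k$ and $\max t_k$. ■

**Theorem 1 (Exponential Weights)**

**Proof:** By Lemma 3, only (iii) remains. On $\mathcal E$, let $R$ be a region other than the $\hat A_k$. Let $t$ be its value, and let $m$ be the size of the cluster given by Lemma 3. Then $|R|\le m^2$.

Since $R$ is small, it misses some face of $V$. Let $i$ be a pixel of $R$ nearest to that face, and let $j$ be the neighbor of $i$ in the direction of that face. Let $\mathcal N$ consist of $j$ and its neighbors in $V$. Then $R\cap\mathcal N=\{i\}$.

For $S\subset V$ define
$$\Phi(S,t)=\lambda\sum_{e\in\partial S\cap E}w_e+\sum_{l\in S}(t-y_l).$$
By (5) and (6),
$$\Phi(S,t)\ge\sum_{l\in S}(t-\hat x_l)\ge-\sum_{l\in V}(\hat x_l-t)_+.$$
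Both inequalities are equalities for $S_0=\{\hat x>t\}$ and for $S_1=S_0\cup R$. So both sets minimize $\Phi(\cdot,t)$.

Delete from $\Phi$ the weights of the edges at $j$ and the term $t-y_j$. The deleted terms depend on $S$ only through $S\cap\mathcal N$. For $\pi\subset\mathcal N$, let $\Phi_\pi(t)$ be the minimum of what remains, over sets with $S\cap\mathcal N=\pi$. This is a piecewise linear function of $t$ with finitely many breakpoints. It does not depend on $y_j$.

Take $\pi=S_0\cap\mathcal N$ and put $\Psi_\pi=\Phi_{\pi\cup\{i\}}-\Phi_\pi$. The deleted terms for $S_0$ and $S_1$ differ only in the edge $ij$. Hence
$$\lambda w_{ij}=|\Psi_\pi(t)|.$$
Unless $t$ is a breakpoint of one of the two functions, we also have $\Psi_\pi'(t)=|R|\le m^2$.

For each $\pi$, consider the points of $[-1,\kappa+1]$ that are such breakpoints or at which $|\Psi_\pi'|\le m^2$. Let $J_{ijm}$ be the union over $\pi$ of the images of these sets under $|\Psi_\pi|$. It does not depend on $y_j$, and its Lebesgue measure is at most $Cm^2$. We have shown that $\lambda w_{ij}\in J_{ijm}$.

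Condition on all noise variables except $\xi_j$. The map $y_j\mapsto w_{ij}$ has two monotone branches. Since $\alpha\sigma\le1$, its derivative has absolute value at least $\alpha e^{-\alpha\kappa-|\xi_i|-|\xi_j|}$. A change of variables shows that the conditional probability of $\lambda w_{ij}\in J_{ijm}$ is at most
$$\frac{Cm^2}{\sigma\lambda}\,e^{|\xi_i|}\,\sup_ze^{|z|-z^2/2}.$$
If $j$ is also required to be bad, the supremum is over $|z|>\tau$. Integrating and using (8), we get for every fixed set $B$ of pixels
$$\mathbb P\big(\text{all of }B\text{ is bad},\ \lambda w_{ij}\in J_{ijm}\big)\le\frac{Cm^2}{\sigma\lambda}\,p^{|B|}.$$

Different regions give different pixels $i$, and $i$ is within distance $m$ of $\Gamma$. Sum over $m$, $i$, $j$ and the list of Lemma 2, counting $m^2$ pixels each time. The expectation in (iii) is at most
$$\sum_{m\ge1}C|\Gamma|m^d\cdot m^2\cdot C^m\,\frac{m^2}{\sigma\lambda}\,p^{m/(16d\kappa)}\le Ce^{-c/\sigma^2}n^{d-2}.$$
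The statement for $d=2$ follows from Markov's inequality. ■

**Theorem 2 (Rounded Weights)**

**Proof:** Put $m_1=9e^\alpha\delta\log n=\log n/(4\log(5C_1))$. We first choose multipliers on the edges of $Z^d$ so that
$$\Big|\sum_{e\in\partial T}c_ea_e\Big|\ge n^{-1/2} \tag{12}$$
for every solid $T$ with $|\partial T|\le m_1$ and every nonzero choice of coefficients $c_e\in\{0,\pm1,\pm e^{-\alpha}\}$.

Let the $a_e$ have period $\ell=\lceil\log n\rceil+3$ in each coordinate. Let them be independent and uniform on $[\frac12,1]$ otherwise. The multipliers on one such boundary are independent. So each instance of (12) fails with probability at most $4e^\alpha n^{-1/2}$. Up to periodicity there are at most $\ell^d\sum_{m\le m_1}(5C_1)^m\le2\ell^dn^{1/4}$ instances. The total failure probability tends to zero. Fix multipliers satisfying (12).

Suppose that on $\mathcal E$ there is a region $R$ other than the $\hat A_k$, with value $t$. By Lemma 3, $R\subset U$ for a connected set $U$ with $|\partial U|=m\le\delta\log n$. Let $S$ be $\{\hat x>t\}$ or $\{\hat x>t\}\cup R$. Each edge from $S\cap U$ to $U\setminus S$ carries flux $w_e\ge e^{-\alpha}/2$. The other edges leaving $S\cap U$ belong to $\partial U$. By (10), applied to $S\cap U$, there are at most $2e^\alpha(m+1)\le4e^\alpha m$ edges of the first kind.

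Every edge of $\partial R$ is in $\partial U$ or is of the first kind for one of the two choices of $S$. Hence $|\partial R|\le9e^\alpha m\le m_1$. Let $T\subset V$ be $R$ with its holes filled. Then $T$ is solid and $\partial T\subset\partial R$. The image $\hat x$ jumps across every edge of $\partial T\cap E$, and this set is not empty. So $q(T)$ is a sum of the form (12). This contradicts (10). ■

The lower bounds rest on a deterministic lemma. It says that a Lipschitz map can rarely be both of low rank and close to the identity.

**Lemma 4 (Volume Bound)** *Let $G\subset[0,1]^r$ be measurable. Let $F:G\to[0,1]^r$ be $Q$-Lipschitz, $Q\ge1$, with the $\ell_1$ norm on both sides or with the $\ell_2$ norm on both sides. Suppose that $\|F(s)-s\|_1\le r/24$ on $G$, and that $F(G)$ lies in a finite union of affine subspaces of dimension at most $N$. Then*
$$\operatorname{vol}(G)\le2^{N+1}e^{-r/(576Q)}.$$

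**Proof:** Put $\eta=1/(24Q)$ and define
$$\Theta(s)_b=s_b-\eta\,s_b(1-s_b)F_b(s).$$
This maps $G$ into $[0,1]^r$. It differs from the identity by a map with Lipschitz constant at most $\eta(1+Q/4)<1$, so it is injective. The area formula [9] gives $\int_G|\det\nabla\Theta|\le1$. Derivatives here are those of any Lipschitz extension of $F$.

Almost every point of $G$ is a point of differentiability and a density point of the preimage of one of the subspaces. At such a point $\nabla F$ has rank at most $N$ and operator norm at most $Q$. There
$$\nabla\Theta=\operatorname{diag}\big(1+\eta(2s_b-1)F_b\big)\,(I-X),$$
where $X$ has rank at most $N$ and norm at most $\eta Q/(4(1-\eta))\le1/2$. Thus $X$ has at most $N$ nonzero eigenvalues, each of modulus at most $1/2$. It follows that $|\det(I-X)|\ge2^{-N}$.

For uniform $s_b$, the variable $(2s_b-1)s_b$ has mean $1/6$ and lies in $[-\frac18,1]$. By Hoeffding's inequality, $\sum_b(2s_b-1)s_b\ge r/8$ outside a set of volume at most $e^{-r/576}$. At the remaining points of $G$ we have $\sum_b(2s_b-1)F_b\ge r/12$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, at these points
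$$|\det\nabla\Theta|\ge2^{-N}\exp(\eta r/12-\eta^2r)\ge2^{-N}e^{r/(576Q)}.$$
The bound follows. ■

**Theorem 3 (Lipschitz Denoisers)**

**Proof:** **The distribution of $f$.** Start from the flat boundary $H=\lfloor n/2\rfloor$. On it place $M_0=\lfloor n/(2h)\rfloor^{d-1}$ disjoint pyramids, with concentric layers of side $2h-1,2h-3,\dots,1$. Each has $v$ pixels, where
$$\max(49,h^d/d)\le v\le(2h)^d.$$
Order the pixels of each pyramid layer by layer from the bottom. Filling an initial segment of each pyramid gives an image in $\mathcal H_n$.

For $s\in[0,1]$ let $g(s)\in[0,1]^v$ have entries $g(s)_l=\min(1,(vs-l+1)_+)$. They sum to $vs$, and at most one is fractional. Since $\|g(s)-g(s')\|_1=v|s-s'|$, we have
$$\|g(s)-g(s')\|_2\le v|s-s'|,\qquad\|g(s)-g(s')\|_2^2\le v|s-s'|. \tag{13}$$
Independently for each pyramid $b$, draw $s_b$ uniformly from $[0,1]$. Let $f$ equal $g(s_b)$ there, except that a fractional entry $\theta$ is replaced by 1 with probability $\theta$ and by 0 otherwise.

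**A continuous family hidden by the noise.** Let $\varphi$ be the density of $N(0,\sigma^2)$. The inequality between arithmetic and geometric means gives
$$(1-\theta)\varphi(u)+\theta\varphi(u-1)\ge e^{-\theta(1-\theta)/(2\sigma^2)}\varphi(u-\theta)\ge\beta\varphi(u-\theta).$$
Given $s_b$, the law of the data on pyramid $b$ is therefore a mixture in which $N(g(s_b),\sigma^2I)$ has weight $\beta$.

We may thus generate $(s,y,f)$ as follows. Select each pyramid with probability $\beta$, independently of the others and of $s$. On a selected pyramid put $y=g(s_b)+\sigma\zeta_b$, with independent standard Gaussian $\zeta_b$. On the other pyramids draw $y$ from the rest of the mixture, and outside the pyramids draw it as usual. Finally draw $f$ from its conditional law given $s$ and $y$.

Let $r$ be the number of selected pyramids. By Chernoff's bound, $r\ge\beta M_0/2$ except with probability $e^{-\beta M_0/8}$. Condition on such a selection, on the $\zeta_b$, and on the data outside the selected pyramids. The selected parameters form a uniform point $s\in[0,1]^r$, and the data are a function $y(s)$.

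Let $\psi:R\to[0,1]$ equal 0 on $(-\infty,\frac14]$ and 1 on $[\frac34,\infty)$. Let $F_b(s)$ be the average of $\psi(D(y(s))_i)$ over the selected pyramid $b$. On each pyramid, $f$ and $g(s_b)$ differ by at most 1 in $\ell_1$. Choose $c$ so that $c\beta hn^{d-1}\le\beta M_0v/96$. Then $\mathcal A$ implies
$$\|F(s)-s\|_1\le(\operatorname{err}+r)/v\le r/24. \tag{14}$$

**Part (i).** Let $\psi$ jump from 0 to 1 at the midpoint of $I$. Let $G$ be the set of $s$ for which $\|F(s)-s\|_1\le r/24$ and $D(y(s))$ takes no value in $I$. For $s,s'\in G$, a pixel at which $\psi$ changes must change its value by at least $|I|$. The second inequality in (13) gives
$$\|F(s)-F(s')\|_1\le\frac{\|D(y(s))-D(y(s'))\|_2^2}{v|I|^2}\le\frac{L^2}{|I|^2}\|s-s'\|_1.$$
The map $F$ takes finitely many values. Apply Lemma 4 with $N=0$ and $Q=L^2/|I|^2$.

**Part (ii).** Let $\psi$ be linear on $[\frac14,\frac34]$. Let $G$ be the set of $s$ for which $\|F(s)-s\|_1\le r/24$ and $\operatorname{val}(D(y(s)))\le N$. The Cauchy–Schwarz inequality and the first inequality in (13) give
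$$\|F(s)-F(s')\|_2\le2Lv^{-1/2}\|y(s)-y(s')\|_2\le2L\sqrt v\,\|s-s'\|_2.$$
Images with at most $N$ values form a finite union of subspaces of dimension at most $N$. Applying $\psi$ does not increase the number of values, and averaging is linear. So Lemma 4 applies with $Q=2L\sqrt v$.

In both parts, (14) shows that the event in question implies $s\in G$. Its probability is at most
$$e^{-\beta M_0/8}+2^{N+1}e^{-\beta M_0/(1152Q)}.$$
Since $\beta M_0\ge4^{1-d}M$, the theorem follows after reducing $c$. ■

**Corollary 1**

**Proof:** A bound on a probability averaged over $f$ holds for at least one $f$.

(a) An image with at most $N$ values misses one of $N+1$ equal open subintervals of $[\frac14,\frac34]$. Take $h=\lfloor\theta n\rfloor$, so that $M\ge\beta\theta^{1-d}$. Apply Theorem 3(i) to each subinterval. The sum of the bounds is below $\epsilon$ when $\theta$ is small. Take $\epsilon'=c\beta\theta/2$.

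(b) Apply Theorem 3(ii) with $h=\max(7,\lceil B/(c\beta)\rceil)$ and $N=\lfloor c'n^{d-1}/L\rfloor$, where $c'$ is small. If $N=0$ the event is empty.

(c) We may assume $\epsilon<1$. Comparison with $x=0$ gives $\|y-D_\lambda(y)\|_2\le\|y\|_2$. The optimality condition for (4) gives
$$D_\lambda(y)=D_{\lambda'}\Big(\tfrac{\lambda'}\lambda y+\big(1-\tfrac{\lambda'}\lambda\big)D_\lambda(y)\Big).$$
Hence $\|D_\lambda(y)-D_{\lambda'}(y)\|_2\le|1-\lambda'/\lambda|\,\|y\|_2$.

With probability tending to one, $\|y\|_2\le n^d$. There is then a fixed geometric grid of $O(n^{d+1})$ parameters such that every $\lambda\in[e^{-n},e^n]$ has a grid point $\lambda'$ with
$$\|D_\lambda(y)-D_{\lambda'}(y)\|_\infty\le\frac1{12(N+1)}.$$
Let $\psi$ be the function used in Part (ii) above. If $D_\lambda(y)$ has at most $N$ values, then $\psi(D_{\lambda'}(y))$ misses the open middle third of one of the $N+1$ subintervals. Its error count is at most that of $D_\lambda(y)$.

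Apply Theorem 3(i) to the 2-Lipschitz maps $\psi\circ D_{\lambda'}$ with $h=\lceil n^{1-\epsilon/2}\rceil$. Then $M$ grows like a positive power of $n$, so the sum over the grid and the subintervals tends to zero. ■

**Theorem 4 (Matching Bounds)**

**Proof:** (i) Let $B$ be the difference matrix of the grid, so that $\|B\|^2\le4d$. Let $x,x'$ be the solutions for $y,y'$, with weights $w,w'$. Write (5) as $y-x=\lambda B^T(ws)$, where products are taken entrywise and $s$ is a subgradient of the $\ell_1$ norm at $Bx$. Do the same for $x'$. Monotonicity of subgradients gives $\langle w(s-s'),B(x-x')\rangle\ge0$. Hence
$$\|x-x'\|_2^2\le\langle y-y',x-x'\rangle-\lambda\langle(w-w')s',B(x-x')\rangle.$$
Now use $|s'_e|\le1$ and $\|w-w'\|_2\le\alpha\|B(y-y')\|_2$.

(ii) In each column $u$, compute the nonincreasing least squares fit $x$ to $y$. This is a projection onto a convex set, so it is 1-Lipschitz. It is given by the classical formula
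$$x_z=\min_{a\le z}\max_{b\ge z}\operatorname{avg}(y_a,\dots,y_b).$$
Call a pixel exceptional if $z\le H(u)$ and $x_z<3/4$, or if $z>H(u)$ and $x_z>1/4$. Take $b=H(u)$ in the first case and $a=H(u)+1$ in the second. The $l$th pixel from the boundary on either side is then exceptional with probability at most $\sum_{k\ge l}e^{-k/(32\sigma^2)}$. So the expected number of exceptional pixels is at most $Cn^{d-1}$.

Choose one of $r$ equal subintervals of $[\frac14,\frac34]$ uniformly at random. Apply to $x$ the function that rises linearly from 0 to 1 across this subinterval and is constant on either side. The resulting denoiser is $2r$-Lipschitz, and it equals $f$ at every pixel that is not exceptional. An exceptional pixel receives a value other than 0 or 1 with probability at most $1/r$. ■

**Lemma 5 (Regularity of the Test Images)** *The images in $\mathcal H_n$ are $\kappa$-regular for a constant $\kappa$ depending only on $d$.*

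**Proof:** Only the inequality in (R1) needs proof. By reflection it suffices to treat $A=\{z\le H(u)\}$. The map $\Pi(u,z)=(u,\lceil zH(u)/n\rceil)$ sends $V$ onto $A$ and is at most four to one. It sends neighbors to pixels joined in $A$ by at most two edges. Every pixel of $A$ with a neighbor in $Z^d\setminus A$ is the image of a pixel on a face of $V$.

Let $T\subset A$ with $|T|\le|A|/2$, and put $T'=\Pi^{-1}T$. These properties give
$$|\partial_VT'|\le C|\partial_AT|,\qquad|\partial T|\le|\partial_AT|+2d|\partial T'|,\qquad|V\setminus T'|\ge n^d/8.$$
Join each pixel of $T'$ to each pixel of $V\setminus T'$ by changing the coordinates in order. Each edge is used at most $n^{d+1}$ times, so $|T'|\le8n|\partial_VT'|$. An axis-parallel line of $V$ that meets $T'$ either contains an edge of $\partial_VT'$ or lies wholly in $T'$. It contributes at most two edges leaving $V$. Therefore
$$|\partial T'|\le3|\partial_VT'|+2d|T'|/n\le(3+16d)|\partial_VT'|.$$
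Combining these bounds proves (R1). ■

## References

[1] E. Babson and I. Benjamini. Cut sets and normed cohomology with applications to percolation. *Proceedings of the American Mathematical Society*, 127:589–597, 1999.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[3] V. Caselles, A. Chambolle, and M. Novaga. The discontinuity set of solutions of the TV denoising problem and some extensions. *Multiscale Modeling and Simulation*, 6:879–894, 2007.

[4] A. Chambolle. Total variation minimization and a class of binary MRF models. In *Energy Minimization Methods in Computer Vision and Pattern Recognition*, pages 136–152, 2005.

[5] A. Chambolle, V. Duval, G. Peyré, and C. Poon. Geometric properties of solutions to the total variation denoising problem. arXiv:1602.00087, 2016.

[6] S. Chatterjee and S. Goswami. New risk bounds for 2D total variation denoising. arXiv:1902.01215, 2019.

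[7] T. F. Coleman, Y. Li, and A. Mariano. Segmentation of pulmonary nodule images using total variation minimization. Cornell University, 1998.

[8] Y. De Castro, V. Duval, and R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709, 2023.

[9] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[10] Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics*, 46:3217–3245, 2018.

[11] M. Hintermüller, K. Papafitsoros, and C. N. Rautenberg. Analytical aspects of spatially adapted total variation regularisation. arXiv:1609.01074, 2016.

[12] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. In *Conference on Learning Theory*, 2016.

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

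[14] G. Ohayon, T. Michaeli, and M. Elad. The perception-robustness tradeoff in deterministic image restoration. In *International Conference on Machine Learning*, 2024.

[15] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[16] A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? In *Advances in Neural Information Processing Systems*, 2022.

[17] S. Sardy and H. Monajemi. Threshold selection for total variation denoising. arXiv:1605.01438, 2016.

[18] J. Sharpnack, A. Rinaldo, and A. Singh. Sparsistency of the edge lasso over graphs. In *Artificial Intelligence and Statistics*, 2012.

[19] R. J. Tibshirani and J. Taylor. The solution path of the generalized lasso. *Annals of Statistics*, 39:1335–1371, 2011.

[20] T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.

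[21] H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.
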